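\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}

\title{Meanfield Recovery for Fokker-Planck: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Khoo and Lim state an error bound for the one-body marginals computed by a convex relaxation of the Fokker-Planck equation. We show that this bound is false as stated, and that no change of its numerical constants repairs it. We prove a corrected bound under the same three assumptions, in the same norm and in every dimension. The proof integrates each marginal equation once and applies the Cauchy-Schwarz inequality. When the meanfield assumption holds pointwise, the same argument needs no assumption on the relaxation error.
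\end{abstract}

\maketitle

\section{Introduction}

The low-order marginals of a Gibbs distribution satisfy linear equations, obtained by integrating the stationary Fokker-Planck equation (FPE) over the other variables. Chen, Khoo and Lim \cite{CKL} use these equations as the constraints of a convex program. Since the equations are not closed, the program generally has many solutions, and one wants to know how far they can be from the true marginals. This note concerns the main theorem of \cite{CKL}, which estimates that distance.

\subsection{Fokker-Planck equation}

Let $\Omega=\mathbb R/\mathbb Z$, $d\ge2$ and $\beta>0$. Consider a smooth pairwise potential on $\Omega^d$,
\[
V(x)=\sum_{i<j}V_{ij}(x_i,x_j),\qquad V_{ji}(x_j,x_i):=V_{ij}(x_i,x_j).
\]
The probability density $\rho^\star\propto e^{-\beta V}$ solves the FPE $\beta^{-1}\Delta\rho+\nabla\cdot(\rho\nabla V)=0$. Let $\rho_i^\star$ be its 1-marginals and $\rho_i$ the 1-marginals returned by the relaxation. We write
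\[
u_i=\frac{\rho_i}{\rho_i^\star},\qquad
\|f\|^2=\sum_{i=1}^d\int f_i^2\rho_i^\star\,dx_i\quad\text{for } f=(f_1,\dots,f_d).
\]
Operations on tuples are componentwise. In particular $\|u\|^2=d+\|u-1\|^2$. Theorem~1 of \cite{CKL} asserts that
\begin{equation}\label{eq:claimed}
\|u-1\|\le\frac{\sqrt2\,\eta_1+\eta_2}{\lambda_1(1-\sqrt2\,\eta_1)}\,\|u\|.
\end{equation}
Here $\lambda_1$ is a spectral gap, $\eta_1$ measures the distance from $\rho^\star$ to a product, and $\eta_2$ is a relaxation error; see Section~\ref{sec:assumptions}. All our references to \cite{CKL} are to the arXiv text.

We know of no proof of \eqref{eq:claimed} other than the one offered in \cite{CKL}. The closest methods are those of Bogachev, Kirillov and Shaposhnikov \cite{BKS}, who compare stationary distributions through the difference of their drifts, and of Lacker \cite[Lemma~3.1]{Lacker}, who writes the logarithmic gradient of a marginal as a conditional average of the force. Fawzi and Fawzi \cite{FF} study the convergence of related hierarchies for spin systems.

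\subsection{Our contributions}

We do not prove \eqref{eq:claimed} as it stands, because it is false. It already fails for $V=t\cos2\pi(x_1+x_2)$ with small $t$. Moreover, for $d=2$ and any fixed $\beta$ and $\lambda_1$, one can have $\eta_1,\eta_2\to0$ while $\|u-1\|/\|u\|\to1$. A bound that vanishes with $\eta_1,\eta_2$ must therefore involve some further quantity.

Under the assumptions of \cite{CKL} we prove
\[
\|u-1\|\le\frac{\kappa\,\eta_1+\beta\,\eta_2}{\sqrt{\lambda_1}}\,\|u\|,
\]
where $\kappa$ is an explicit supremum of density ratios, equal to $1$ for separable potentials. If the meanfield assumption holds pointwise, we obtain \eqref{eq:claimed} with $\sqrt{\lambda_1}$ in place of $\lambda_1$ and with $\eta_2$ deleted.

From \cite{CKL} we keep the test function $u_i-1$ and the splitting of each 2-marginal into a product and a remainder. The simplification is to work with a first-order equation in one variable. This removes the lift to the $d$-dimensional Fokker-Planck operator, the Sobolev estimate for a $d$-fold product, and the absorption step that produces $1-\sqrt2\eta_1$. The proof of the corrected bound quotes no other result.

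\subsection{Organization}

Section~\ref{sec:relaxation} recalls the relaxation, and Section~\ref{sec:analysis} proves the error bounds. Section~\ref{sec:examples} gives the two counterexamples, which are needed only to show that the statement had to change. Section~\ref{sec:conclusion} concludes.

\section{Marginal relaxation}\label{sec:relaxation}

The unknowns are smooth functions $\rho_i(x_i)$ and $\rho_{ij}(x_i,x_j)=\rho_{ji}(x_j,x_i)$. With the effective force
\[
F_i(\{\rho_{ij}\}_j)=-\sum_{j\ne i}\int\rho_{ij}\,\partial_iV_{ij}\,dx_j,
\]
the constraints are
\begin{equation}\label{eq:relaxation}
\bigl(\rho_i'-\beta F_i(\{\rho_{ij}\}_j)\bigr)'=0,\qquad
\rho_{ij}\ge0,\qquad \int\rho_{ij}\,dx_j=\rho_i,\qquad \int\rho_i\,dx_i=1.
\end{equation}
One-body potentials are absorbed into the $V_{ij}$, so that $\partial_iV=\sum_{j\ne i}\partial_iV_{ij}$. This convention is implicit in \cite[Section~4]{CKL}.

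The program \cite[(36)]{CKL} has two more constraints. One is semidefinite, and for $d=2$ it follows from \eqref{eq:relaxation}. The other is the regularity condition $\|\nabla s\|_{L^2(\rho^\star)}\le R\|s\|_{L^2(\rho^\star)}$ on the density ratios, where $R>0$ is unspecified and does not enter \eqref{eq:claimed}. We call a solution of the full program \emph{feasible}. Our bounds use only \eqref{eq:relaxation}. In the counterexamples we verify the assumptions for all solutions of \eqref{eq:relaxation}, and take $R$ large enough to admit the smooth solution that we construct.

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries and assumptions}\label{sec:assumptions}

Define
\[
1+\epsilon=\frac{\prod_i\rho_i^\star}{\rho^\star},\qquad h=\log(1+\epsilon),\qquad
G_i=F_i(\{\rho_{ij}-\rho_i\rho_j\}_j).
\]
Since $\rho^\star\propto e^{-\beta V}$,
\begin{equation}\label{eq:h}
\partial_ih=(\log\rho_i^\star)'+\beta\sum_{j\ne i}\partial_iV_{ij}.
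\end{equation}
The three assumptions of \cite{CKL} are as follows.

\begin{assumption}\label{as:gap}
For some $\lambda_1>0$, every smooth $s$ with $\int s\rho^\star=0$ satisfies $\lambda_1\int s^2\rho^\star\le\int|\nabla s|^2\rho^\star$.
\end{assumption}

In \cite{CKL} this is worded for nonconstant $s$ and applied only to $s$ of mean zero. Mean zero must be intended, since otherwise adding a large constant to $s$ would rule out every $\lambda_1>0$.

\begin{assumption}\label{as:meanfield}
$\|\epsilon\|^2_{H^1(\rho^\star)}=\int(\epsilon^2+|\nabla\epsilon|^2)\rho^\star\le\eta_1^2$.
\end{assumption}

\begin{assumption}\label{as:force}
At every feasible point, $\sum_i\int s_i'G_i\,dx_i\le\eta_2\|u\|\,\|s'\|$ for all smooth $s=(s_1,\dots,s_d)$.
\end{assumption}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:gap}, \ref{as:meanfield} and \ref{as:force}, every feasible point satisfies
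\[
\sqrt{\lambda_1}\,\|u-1\|\le\|u'\|\le(\kappa\,\eta_1+\beta\,\eta_2)\,\|u\|,
\qquad
\kappa:=\max_i\sup_{x}\frac{u_i(x_i)}{\sqrt{1+\epsilon(x)}}.
\]
\end{theorem}

\begin{proof}
The first inequality is Assumption~\ref{as:gap} applied to each $u_i-1$. For the second, integrate the equation in \eqref{eq:relaxation} once. For some constant $c_i$,
\begin{equation}\label{eq:flux}
\rho_i^\star\,(u_i'+u_ib_i)=\beta G_i+c_i,\qquad
b_i:=(\log\rho_i^\star)'+\beta\sum_{j\ne i}\int\rho_j\,\partial_iV_{ij}\,dx_j.
\end{equation}
Multiply by $u_i'$, integrate, and sum over $i$. The constants drop out because $\int u_i'=0$. Cauchy-Schwarz and Assumption~\ref{as:force} give
\[
\|u'\|\le\|ub\|+\beta\eta_2\|u\|.
\]
To bound $\|ub\|$, let $\mathbb E_i$ denote integration against $\prod_{j\ne i}\rho_j^\star\,dx_j$, and put $W_i=1+\sum_{j\ne i}(u_j-1)$. Under $\mathbb E_i$ the functions $u_j-1$ are independent and have mean zero. With \eqref{eq:h} this gives
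\[
b_i=\mathbb E_i[W_i\,\partial_ih],\qquad
\mathbb E_i[W_i^2]\le1+\|u-1\|^2\le\|u\|^2.
\]
Hence, by Cauchy-Schwarz and Assumption~\ref{as:meanfield},
\[
\|ub\|^2\le\|u\|^2\sum_i\int u_i^2(\partial_ih)^2\prod_j\rho_j^\star\,dx
=\|u\|^2\sum_i\int\frac{u_i^2}{1+\epsilon}(\partial_i\epsilon)^2\rho^\star\,dx
\le\kappa^2\eta_1^2\|u\|^2.\qedhere
\]
\end{proof}

The function $W_i$ is the first-order part of $\prod_{j\ne i}u_j$ in Hoeffding's decomposition \cite{Hoeffding}. A pairwise force does not see the higher-order parts. For $\eta_1<1/\sqrt2$, the theorem implies \eqref{eq:claimed} itself whenever $\kappa\sqrt{\lambda_1}\le\sqrt2$ and $\beta\sqrt{\lambda_1}\le1$.

\subsection{A pointwise version}

If we do not split $\rho_{ij}$, the argument is shorter still. It also bounds $\kappa$ in terms of $\rho^\star$ alone.

\begin{theorem}\label{thm:pointwise}
Let $\gamma=\max_i\sup|\partial_ih|$. Under Assumption~\ref{as:gap} alone, every solution of \eqref{eq:relaxation} satisfies
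\[
\sqrt{\lambda_1}\,\|u-1\|\le\gamma\|u\|,\qquad \kappa\le e^\gamma\sup(1+\epsilon)^{-1/2}.
\]
In particular, if $|\epsilon|,|\partial_i\epsilon|\le\eta_1<1$ everywhere for all $i$, then
\begin{equation}\label{eq:pointwise}
\|u-1\|\le\frac{\eta_1}{\sqrt{\lambda_1}\,(1-\eta_1)}\,\|u\|.
\end{equation}
\end{theorem}

\begin{proof}
The integrated equation is $\rho_i^\star u_i'+f_i=c_i$, where $f_i=\rho_i(\log\rho_i^\star)'-\beta F_i(\{\rho_{ij}\}_j)$. Where $\rho_i=0$ we have $f_i=0$. Elsewhere, by \eqref{eq:h}, $f_i/\rho_i$ is the average of $\partial_ih$ against the probability density $\prod_{j\ne i}(\rho_{ij}/\rho_i)$ in the variables $(x_j)_{j\ne i}$. Thus $|f_i|\le\gamma\rho_i$. Multiplying by $u_i'$ as before gives $\|u'\|\le\gamma\|u\|$, and Assumption~\ref{as:gap} gives the first bound.

According to the sign of $c_i$, either $u_i'\le\gamma u_i$ everywhere or $u_i'\ge-\gamma u_i$ everywhere. Start at a point where $u_i=1$ and integrate around the circle, forwards in the first case and backwards in the second. This gives $u_i\le e^\gamma$. Finally, \eqref{eq:pointwise} follows from $\partial_ih=\partial_i\epsilon/(1+\epsilon)$.
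\end{proof}

\section{Examples}\label{sec:examples}

The differences between Theorem~\ref{thm:main} and \eqref{eq:claimed} correspond to three steps in \cite{CKL}. Equation (33) there omits a factor $\beta^{-1}$. Equation (43) uses $\lambda_1$ where Assumption~\ref{as:gap} gives $\sqrt{\lambda_1}$. Equation (42) uses
\[
\Bigl\|\nabla\Bigl(\epsilon\prod_iu_i\Bigr)\Bigr\|_{L^2(\rho^\star)}\le\sqrt2\,\eta_1\bigl(\|u\|^2+\|u'\|^2\bigr)^{1/2},
\]
which does not follow from an $H^1$ bound on $\epsilon$. We now show that the conclusion itself fails.

Throughout this section $d=2$, the variables are $(x,y)$, and $\rho=\rho_{12}$. For a probability density $\mu$, let $\gap\mu$ be the best constant in Assumption~\ref{as:gap} with $\mu$ in place of $\rho^\star$. We use three standard facts; see \cite[Section~4]{Bonnefont}.
\begin{itemize}
\item[(P1)] If $0<c\le\nu/\mu\le C$, then $\gap\nu\ge(c/C)\gap\mu$ (Holley and Stroock).
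\item[(P2)] $\gap(\mu\otimes\nu)=\min(\gap\mu,\gap\nu)$.
\item[(P3)] The image of $\mu$ under an $L$-Lipschitz map has gap at least $L^{-2}\gap\mu$.
\end{itemize}

\subsection{A weak interaction}

The first example shows that $\sqrt{\lambda_1}$ cannot be replaced by $\lambda_1$, even when the meanfield assumption holds pointwise.

\begin{proposition}\label{prop:weak}
Let $\beta=1$ and $V=t\cos2\pi(x+y)$ with $t>0$ sufficiently small. There are constants satisfying Assumptions~\ref{as:gap}--\ref{as:force}, with $\epsilon^2+|\nabla\epsilon|^2\le\eta_1^2<1/2$ everywhere, and a feasible point that violates \eqref{eq:claimed}.
\end{proposition}

\begin{proof}
Here $\rho_1^\star=\rho_2^\star=1$ and $\epsilon=V+O(t^2)$ in $C^1$. So we may take $\eta_1=2\sqrt2\pi t+O(t^2)$ and, by (P1), $\lambda_1=4\pi^2e^{-2t}$.

Every solution of \eqref{eq:relaxation} has $\rho_i'=F_i+c_i$ with $|F_i|\le2\pi t\rho_i$. Integration gives $|c_i|\le2\pi t$ and then $\int|\rho_i'|\le4\pi t$, so $\rho_i=1+O(t)$ uniformly. Since $\partial_iV$ has mean zero in each variable, it follows that $|G_i|\le(2\pi t+O(t^2))\rho_i$. Thus Assumption~\ref{as:force} holds with $\eta_2=2\pi t+O(t^2)$, and the constant in \eqref{eq:claimed} is $3t/(2\pi)+O(t^2)$.

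Fix $r\in(3/\pi,1)$ and let $P(z)=1+2\sum_{n\ge1}r^n\cos2\pi nz>0$ be the Poisson kernel. Set
\[
\rho=P(2x+y)+a_1\cos2\pi x+a_2\cos2\pi y,\qquad a_1=\frac{rt}{1-t^2/4},\quad a_2=-\frac{ta_1}2.
\]
For small $t$ this is a positive density, with marginals $1+a_1\cos2\pi x$ and $1+a_2\cos2\pi y$. Direct integration gives
\[
\rho_1'-F_1=2\pi\Bigl(rt-\frac{ta_2}2-a_1\Bigr)\sin2\pi x=0,\qquad
\rho_2'-F_2=-2\pi\Bigl(a_2+\frac{ta_1}2\Bigr)\sin2\pi y=0.
\]
So $\rho$ is feasible. It has $\|u-1\|/\|u\|=rt/2+O(t^2)$, and $r/2>3/(2\pi)$.
\end{proof}

\subsection{An interaction in the tail}

The second example shows that $\kappa$ cannot be replaced by any function of $d$, $\beta$ and $\lambda_1$, even if the coefficient of $\eta_2$ is enlarged as well. The interaction is placed where $\rho^\star$ has exponentially small mass, so that $\eta_1$ hardly detects it.

\begin{proposition}\label{prop:tail}
Fix $\beta,\lambda_1>0$. There is a sequence of smooth potentials on $\Omega^2$ satisfying Assumptions~\ref{as:gap}--\ref{as:force} with this $\lambda_1$ and with $\eta_1,\eta_2\to0$, and a sequence of feasible points with $\|u-1\|/\|u\|\to1$.
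\end{proposition}

\begin{proof}
The density $\rho^\star$ and the feasible set depend only on $\beta V$. Rescaling $V$ changes $\eta_2$ by a fixed factor, so we may take $\beta=1$. Identify $\Omega$ with $[-\frac12,\frac12]$. Let $k\to\infty$ through multiples of $24$, and put
\[
\delta=\Lambda k^{-2},\qquad m=ke^{-3k/4},
\]
where the constant $\Lambda$ is chosen in Step 2. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

\smallskip\noindent\emph{Step 1: the potential.}
We use three smooth even functions on $\Omega$, described on $[0,\frac12]$.
\begin{itemize}
\item $B$ is a smoothing of $k|x|$, with $B=k|x|+O(1)$, $0\le B'\le k$, and $B'=k$ on $[\frac1k,\frac12-\frac1k]$.
\item $\theta$ takes values in $[\delta,1]$. On each cell $[\frac nk,\frac{n+1}k]$ it equals $\delta$ on the middle third and $1$ on the first and last sixths.
\item $g(0)=0$ and $g'(x)=\sigma(x)\chi(kx)$. Here $\chi\ge0$ is a fixed smooth $1$-periodic function of mean one, supported in $(\frac13,\frac23)+\mathbb Z$. The step function $\sigma$ equals $6,-6,6,-3$ on the four consecutive intervals with endpoints $\frac3{24},\frac4{24},\frac5{24},\frac6{24},\frac8{24}$, and is zero elsewhere.
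\end{itemize}
Thus $0\le g\le\frac14$, $|g'|\lesssim1$, and $\theta=\delta$ wherever $g'\ne0$. The support of $g$ lies in the interior of $J=\{\frac18\le|x|\le\frac13\}$. The function $\Gamma(x)=\int_0^{|x|}|g'|$ is smooth and satisfies $\Gamma\ge g$. Up to $O(1/k)$, it equals $6x-\frac34$ on $[\frac18,\frac14]$, $3x$ on $[\frac14,\frac13]$, and $1$ on $[\frac13,\frac12]$.

With $\alpha=6+2k^{-1}\log k$, define probability densities
\[
p\propto\theta e^{-\alpha B},\qquad q\propto e^{-B},\qquad \rho^\star(x,y)=p(x)\,q(y-g(x)),
\]
and let $V=-\log\rho^\star$. Then $\rho_1^\star=p\asymp\theta k^{1-2|x|}e^{-6k|x|}$ and $q\asymp ke^{-k|y|}$. Therefore
\begin{equation}\label{eq:small}
pe^{k\Gamma}\lesssim m\quad\text{for }|x|\ge\tfrac18,\qquad m\lesssim e^{-k/4}\min q.
\end{equation}
Also, $v:=pe^{2k\Gamma}/\theta$ satisfies
\begin{equation}\label{eq:v}
v\lesssim k^{1/2}e^{-k(1/4-x)}\ \text{ on }[\tfrac18,\tfrac14],\qquad
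k^{1/3}\lesssim v\lesssim k^{1/2}\ \text{ on }[\tfrac14,\tfrac13].
\end{equation}

\smallskip\noindent\emph{Step 2: Assumption~\ref{as:gap}.}
If $f(0)=0$ and $\ell>0$, integration by parts, as in \cite{BL}, gives
\[
\ell\int_0^{1/2}f^2e^{-\ell x}\,dx\le2\int_0^{1/2}ff'e^{-\ell x}\,dx.
\]
By Cauchy-Schwarz and reflection, the density proportional to $e^{-\ell|x|}$ has gap at least $\ell^2/4$. By (P1), $\gap q\gtrsim k^2$ and $\gap p\gtrsim\delta k^2=\Lambda$. Now $\rho^\star$ is the image of $p\otimes q$ under $(x,z)\mapsto(x,z+g(x))$, so (P2) and (P3) give $\gap\rho^\star\gtrsim\Lambda$. We fix $\Lambda$ so that $\gap\rho^\star\ge\lambda_1$ for all large $k$.

\smallskip\noindent\emph{Step 3: Assumption~\ref{as:meanfield}.}
The ratio $q(y-g)/q(y)$ lies between $e^{-kg}$ and $e^{kg}$, and its logarithmic gradient is $O(k)$. By \eqref{eq:small},
\[
\phi(y):=\frac{\rho_2^\star(y)}{q(y)}=1+\int_Jp(x)\Bigl(\frac{q(y-g(x))}{q(y)}-1\Bigr)dx
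\]
satisfies $\phi=1+O(m)$ and $\phi'=O(km)$. We have $1+\epsilon=\phi(y)q(y)/q(y-g(x))$. For $x\notin J$ this gives $|\epsilon|+|\nabla\epsilon|\lesssim km$. For $x\in J$ it gives $|\nabla\epsilon|\lesssim k(1+\epsilon)$ and $\int(1+\epsilon)^2q(y-g)\,dy\lesssim e^{kg}$. Hence
\[
\|\epsilon\|_{H^1(\rho^\star)}^2\lesssim k^2m^2+k^2\int_Jpe^{kg}\,dx\lesssim k^2m\to0.
\]

\smallskip\noindent\emph{Step 4: Assumption~\ref{as:force}.}
Let $\rho$ be any solution of \eqref{eq:relaxation}. Its two equations read
\begin{equation}\label{eq:two}
pu_1'-g'\int B'(y-g)\rho\,dy=c_1,\qquad
\rho_2'+\int B'(y-g)\rho\,dx=c_2.
\end{equation}
For $x\ge0$ put $\omega(x,y)=k|g'(x)|-g'(x)B'(y-g(x))$, and extend $\omega$ evenly in $x$. Then $0\le\omega\lesssim k$. Up to sign and an added function of $x$, $\partial_xV$ equals $\omega$. Therefore
\begin{equation}\label{eq:G1}
|G_1|\le A+\rho_1\int\omega\rho_2\,dy,\qquad A:=\int\omega\rho\,dy.
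\end{equation}
The symmetrization $\bar\rho=\frac12(\rho(x,y)+\rho(-x,y))$ solves \eqref{eq:two} with $c_1=0$, has the same $\rho_2$ and $G_2$, and satisfies $\rho\le2\bar\rho$. So in bounding $G_2$ and the right side of \eqref{eq:G1} we may assume that $\rho$ is even in $x$ and $c_1=0$.

Write $u_1=we^{k\Gamma}$. On $[0,\frac12]$ the first equation in \eqref{eq:two} becomes
\begin{equation}\label{eq:w}
pe^{k\Gamma}w'=-A\le0.
\end{equation}
The function $w$ is constant on $\{|x|\le\frac18\}$, where $p$ has mass $1-o(1)$. Hence $0\le w\le2$, and $\int_J\rho_1\lesssim m$ by \eqref{eq:small}. Moreover $A\lesssim k\rho_1\le2kpe^{k\Gamma}$, and $A=0$ wherever $g'=0$. So \eqref{eq:w} and \eqref{eq:v} give
\begin{equation}\label{eq:A}
\int\frac{A^2}{p}\,dx\lesssim k\delta\int_{1/8}^{1/3}v\,(-w')\,dx\lesssim\delta k^{3/2}.
\end{equation}

The second equation in \eqref{eq:two} has the form $\rho_2'+B'\rho_2=c_2+\zeta$, with $\int|\zeta|\le2k\int_J\rho_1\lesssim km$. Thus $S(y)=\rho_2(y)+\rho_2(-y)$ satisfies $q\,(S/q)'=\zeta(y)-\zeta(-y)$. By \eqref{eq:small}, the oscillation of $S/q$ is $O(ke^{-k/4})$. Since $\int S=2$, we get $\rho_2\le3q$ for large $k$.

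For $x\in[\frac14,\frac13]$ we have $g'\le0$, so $\omega(x,y)=0$ when $|y|\le g(x)-\frac1k$. Also $g=1-3x+O(1/k)$ there, and hence $\int\omega q\,dy\lesssim ke^{-k(1-3x)}$. Using \eqref{eq:v} again,
\begin{equation}\label{eq:product}
\int\frac{\rho_1^2}{p}\Bigl(\int\omega\rho_2\,dy\Bigr)^2dx
\lesssim\delta k^2\Bigl(\int_{1/8}^{1/4}v\,dx+\int_{1/4}^{1/3}v\,e^{-2k(1-3x)}\,dx\Bigr)
\lesssim\delta k^{3/2}.
\end{equation}
Finally,
\[
G_2=\int_J\bigl(B'(y)-B'(y-g)\bigr)(\rho-\rho_1\rho_2)\,dx,
\]
so $|G_2|\le4k\rho_2\lesssim k\rho_2^\star$ and $\int|G_2|\lesssim km$. Together with \eqref{eq:G1}, \eqref{eq:A} and \eqref{eq:product}, this yields
\[
\sum_{i=1}^2\int\frac{G_i^2}{\rho_i^\star}\lesssim\Lambda k^{-1/2}+k^2m\to0,
\]
uniformly over all solutions of \eqref{eq:relaxation}. Since $\|u\|\ge1$, Cauchy-Schwarz gives Assumption~\ref{as:force} with $\eta_2\to0$.

\smallskip\noindent\emph{Step 5: a feasible point with large error.}
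Let $\rho_1=pe^{k\Gamma}/Z$, where the normalizing constant is $Z=1+O(m)$. Fix smooth probability densities $q_+$ and $q_-$ with compact supports in $(\frac14,\frac12)$ and $(-\frac14,0)$. For large $k$, all $x$, and $y\in\supp q_\pm$, we have $B'(y-g(x))=B'(y)=\pm k$.

Choose smooth even functions $\psi_\pm\ge0$, supported in $J$, such that $\psi_++\psi_-\le1$ with equality on $\supp g$, and $\psi_\pm(x)=1$ wherever $\pm g'(|x|)>0$. This is possible because $g'$ vanishes near the endpoints of every cell. Put $m_\pm=\int\psi_\pm\rho_1\lesssim m$. By \eqref{eq:small},
\[
q_0=\frac{q-m_+q_+-m_-q_-}{1-m_+-m_-}
\]
is a probability density for large $k$. The smooth density
\[
\rho(x,y)=\rho_1(x)\Bigl[\psi_+(x)q_+(y)+\psi_-(x)q_-(y)+\bigl(1-\psi_+(x)-\psi_-(x)\bigr)q_0(y)\Bigr]
\]
is even in $x$ and has marginals $\rho_1$ and $q$. Wherever $\rho>0$ we have $\omega=0$ and $B'(y-g)=B'(y)$. So \eqref{eq:two} holds with $c_1=c_2=0$, and $\rho$ is feasible. Since $\theta=1$ on a third of each cell, \eqref{eq:v} gives
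\[
\|u\|^2\ge Z^{-2}\int_{1/4}^{1/3}\theta v\,dx\gtrsim k^{1/3}.
\]
Therefore $\|u-1\|^2/\|u\|^2=1-2/\|u\|^2\to1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The error of the marginal relaxation can be read off from the first-order identity \eqref{eq:flux}. Under the assumptions of \cite{CKL} this gives Theorem~\ref{thm:main}. Under a pointwise meanfield assumption it gives \eqref{eq:pointwise}, which needs neither Assumption~\ref{as:force} nor the semidefinite constraint. The examples show that \eqref{eq:claimed} cannot be kept and that some factor such as $\kappa$ is unavoidable. We do not claim that $\kappa$ is the smallest possible one.

\begin{thebibliography}{9}

\bibitem{BL}
S.~Bobkov and M.~Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}, Probab. Theory Related Fields \textbf{107} (1997), 383--400.

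\bibitem{BKS}
V.~I. Bogachev, A.~I. Kirillov and S.~V. Shaposhnikov, \emph{The Kantorovich and variation distances between invariant measures of diffusions and nonlinear stationary Fokker--Planck--Kolmogorov equations}, Math. Notes \textbf{96} (2014), 855--863.

\bibitem{Bonnefont}
M.~Bonnefont, \emph{Poincar\'e inequality with explicit constant in dimension $d\ge1$}, lecture notes, Toulouse, 2022.

\bibitem{CKL}
Y.~Chen, Y.~Khoo and L.-H. Lim, \emph{Convex relaxation for Fokker-Planck}, arXiv:2306.03292, 2023.

\bibitem{FF}
H.~Fawzi and O.~Fawzi, \emph{Convergence of linear programming hierarchies for Gibbs states of spin systems}, arXiv:2506.06125, 2025.

\bibitem{Hoeffding}
W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. \textbf{19} (1948), 293--325.

\bibitem{Lacker}
D.~Lacker, \emph{Quantitative approximate independence for continuous mean field Gibbs measures}, arXiv:2105.03238, 2021.

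\end{thebibliography}

\end{document}
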